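# An alternating proximal gradient algorithm with one warm-started power step: convergence and blockwise optimality for low-rank and mix-sparse matrix decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Wang and Wang proved that their alternating proximal gradient algorithm (APGP) for low-rank and mix-sparse matrix decomposition converges to a critical point when every low-rank update uses an exact singular value decomposition (SVD). We show that the SVD can be replaced by one step of subspace iteration, started from the current row space. For all data and all initial points, the whole sequence still converges, with the same rate exponents. No accuracy test, rank estimate or spectral gap is needed. We then add one Lanczos vector of random depth, so that an iteration at rank $r$ uses fewer than $2r+7$ matrix–vector products on average. With suitable step sizes, the limit is almost surely a global minimizer in each block. The expected number of iterates that violate the corresponding optimality condition by more than $\epsilon$ is $O(\epsilon^{-2}+\epsilon^{-7/4}\log^{3/2}n)$, and the first term is needed even with exact SVDs. In contrast, a partial SVD based on column sampling can fail almost surely.

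**Keywords:** low-rank and mix-sparse decomposition; alternating proximal gradient algorithm; partial SVD; Lanczos method; Łojasiewicz inequality

**Mathematics Subject Classification:** 90C06, 90C26, 65F55

## 1. Introduction

This paper concerns the problem

$$\min_{L,S\in\mathbb R^{m\times n}}\ \mathcal M(L,S):=\mathcal L(L,S)+\mathcal F(L)+\mathcal H(S),\tag{1.1}$$

where

$$\mathcal F(L)=\lambda_1\sum_i\sigma_i(L)^p,\qquad \mathcal H(S)=\lambda_2\|S\|_0+\lambda_3\|S\|_{2,0},$$

$0<p<1$ and $\lambda_1,\lambda_2,\lambda_3>0$. Here $\|S\|_0$ and $\|S\|_{2,0}$ are the numbers of nonzero entries and nonzero columns of $S$. Zhang, Wang and Wang [1] introduced this model of robust principal component analysis with the loss

$$\mathcal L(L,S)=\frac{\varrho}{2}\|D-L-S\|_F^2,\tag{1.2}$$

where $D$ is the data matrix and $\varrho>0$. Our results cover (1.2) and more general analytic losses.

The APGP algorithm of [1] is an instance of proximal alternating linearized minimization [2]. Its main convergence result [1, Theorem 3.4] states that, for constant step sizes below $1/\varrho$ and under the Kurdyka–Łojasiewicz (KŁ) property, the iterates converge to a critical point. Rates are given in [1, Theorem 3.5]. This result has two limitations. First, the proof needs the exact SVD, while the computations in [1] use the column-sampling approximation from [3]. Second, criticality is a weak conclusion for (1.1): the origin is critical for every $D$.

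For methods with exact subproblems, the KŁ theory of [2, 4] keeps the proximal weights away from zero, and so it does not give optimality in each block. Wen et al. [5] used the jump of the thresholding function to identify the rank in matrix completion. For a rank-constrained $\ell_0$ model solved with exact truncated SVDs, Lyu et al. [6] proved blockwise optimality of accumulation points under nondegeneracy and spectral gap conditions.

Warm-started versions of the randomized SVD [7] are common in practice [8, 9]. The closest analysis we know is that of Yao, Kwok, Wang and Liu [9]. They repeat a power method until a decrease test is passed. They prove that limit points are critical, assuming that the inexact step returns its input only at exact fixed points. Bellavia et al. [10] treat convex singular value thresholding with summable SVD errors, and Chen, Sun and Zhang [11] study an inexact method for a factorized Schatten model. Shen et al. [12] avoid the SVD by updating full $m\times m$ and $n\times n$ orthogonal factors through Cayley transforms. They obtain convergence to a stationary point under additional assumptions.

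We prove the following results.

1. One warm-started power step per iteration suffices for convergence of the whole sequence, with finite identification of the rank and the support and with the rates of [1] (Theorems 3.4 and 3.5). These results are deterministic. They contain the theorems of [1] as the special case of a full search space.
2. With one additional random vector, the limit is almost surely a fixed point of the exact-SVD iteration. The step sizes may approach $1/\varrho$, in which case the limit for (1.2) is a global minimizer in each block (Theorem 3.8 and Corollary 3.9).
3. We give an explicit complexity bound for this stronger optimality condition (Theorem 3.7). It stays bounded as the step sizes reach $1/\varrho$. Apart from the initial objective gap, the dimension enters only through a logarithm in a lower-order term.

Several ingredients are known. The link between subspace iteration and alternating minimization is explained in [13]. Lemma 2.4 uses the majorization behind reweighted least squares [14] and one-sided steps as in [15]. Increasing the rank along a leading singular vector of the gradient is standard [16], and Lemma 3.6 adapts the Chebyshev argument of [17]. The recursion for objective values is treated as in [18], and the dyadic summation is familiar from gradient flows [19]. The main new steps are the gap-free estimate of Lemma 3.3 and the use of a heavy-tailed Lanczos depth.

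Section 2 collects the tools, and Section 3 contains the algorithm and its analysis. Section 4 gives examples showing the limits of the results. Section 5 concludes.

## 2. Notations and preliminaries

We write $x=(L,S)$ and use $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius (or Euclidean), spectral and nuclear norms. The limiting subdifferential is denoted by $\partial$, and $x$ is *critical* if $0\in\partial\mathcal M(x)$. The loss $\mathcal L$ is real analytic throughout. For $\gamma>0$, put

$$\begin{aligned}
\mathcal Q^L_\gamma(x;\Xi)&=\mathcal F(L+\Xi)-\mathcal F(L)+\langle\nabla_L\mathcal L(x),\Xi\rangle+\tfrac1{2\gamma}\|\Xi\|^2,\\
\mathcal Q^S_\gamma(x;\Xi)&=\mathcal H(S+\Xi)-\mathcal H(S)+\langle\nabla_S\mathcal L(x),\Xi\rangle+\tfrac1{2\gamma}\|\Xi\|^2 .
\end{aligned}$$

The following notion is a two-block analogue of the $L$-stationarity of Beck and Eldar [20].

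**Definition 2.1.** *A point $x$ is $(\gamma_1,\gamma_2)$-stationary with tolerance $(\epsilon,\eta)$ if, for all $\Xi\in\mathbb R^{m\times n}$,*

$$\mathcal Q^L_{\gamma_1}(x;\Xi)\ge-\epsilon\|\Xi\|-\eta\|\Xi\|_*,\qquad \mathcal Q^S_{\gamma_2}(x;\Xi)\ge-\epsilon\|\Xi\| .$$

*If no tolerance is mentioned, it is $(0,0)$.*

The $(\gamma_1,\gamma_2)$-stationary points are the fixed points of APGP with exact SVDs and step sizes $\gamma_1,\gamma_2$. They are critical, and the condition becomes stronger as the step sizes grow. For the loss (1.2), $(1/\varrho,1/\varrho)$-stationarity means exactly that

$$L\in\arg\min\mathcal M(\cdot,S),\qquad S\in\arg\min\mathcal M(L,\cdot).\tag{2.1}$$

We call such a point a *blockwise global minimizer*.

Define

$$\kappa=\frac{2-p}{2(1-p)},\qquad b_\gamma=[2\lambda_1\gamma(1-p)]^{1/(2-p)},\qquad \ell_\gamma=\frac{\kappa b_\gamma}{\gamma}=\frac{b_\gamma}{2\gamma}+\lambda_1b_\gamma^{p-1}.$$

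Thus $b_\gamma$ increases and $\ell_\gamma$ decreases with $\gamma$. With $\gamma$ understood from the context, let

$$\Phi_Z(X)=\frac1{2\gamma}\|X-Z\|^2+\mathcal F(X),\qquad \mathcal T_\gamma(Z)=\arg\min\Phi_Z .$$

We recall the $p$-thresholding formula; see [21] and [1, Lemma 2.2].

**Lemma 2.2.** *The elements of $\mathcal T_\gamma(Z)$ are obtained from the SVDs of $Z$ by replacing each singular value $z$ with a number $s$ as follows. If $z<\gamma\ell_\gamma$, then $s=0$. If $z=\gamma\ell_\gamma$, then $s\in\{0,b_\gamma\}$. If $z>\gamma\ell_\gamma$, then $s$ is the root in $(b_\gamma,\infty)$ of*

$$s+\gamma\lambda_1ps^{p-1}=z .$$

*The left side of this equation is an increasing bijection from $[b_\gamma,\infty)$ onto $[\gamma\ell_\gamma,\infty)$.*

Let $L=U\Sigma V^\top$ be a compact SVD, so that $\Sigma$ is positive definite; the factors are empty if $L=0$. We associate with $x$ the matrices

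$$G=-\nabla_L\mathcal L(x),\quad \Gamma=\lambda_1pU\Sigma^{p-1}V^\top,\quad N=(I-UU^\top)G(I-VV^\top),\quad T=G-\Gamma-N.\tag{2.2}$$

If $Z=L+\gamma G$, then $\mathcal Q^L_\gamma(x;\Xi)=\Phi_Z(L+\Xi)-\Phi_Z(L)$. For unit vectors $u,v$ with $U^\top u=0$ and $V^\top v=0$, direct substitution gives

$$\mathcal Q^L_\gamma(x;b_\gamma uv^\top)=b_\gamma(\ell_\gamma-u^\top Nv).\tag{2.3}$$

The formula of Lewis and Sendov for singular value functions [22] gives

$$\partial\mathcal F(L)=\{\Gamma+X:\ U^\top X=0,\ XV=0\}.$$

Let $\Pi_S$ be the coordinate projection onto the support of $S$. Near $S$, the function $\mathcal H$ is constant on matrices with this support and is larger by at least $\lambda_2$ elsewhere. Hence $\partial\mathcal H(S)=\ker\Pi_S$, and

$$g(x):=\operatorname{dist}(0,\partial\mathcal M(x))=\big(\|T\|^2+\|\Pi_S\nabla_S\mathcal L(x)\|^2\big)^{1/2}.\tag{2.4}$$

Criticality therefore places no restriction on $N$. The next lemma shows that a bound on $N$ gives the stronger condition of Definition 2.1.

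**Lemma 2.3.** *Suppose that the nonzero singular values of $L$ are at least $b_\gamma$, that $\|T\|\le\epsilon$, and that $\|N\|_2\le\ell_\gamma+\eta$ with $\eta\ge0$. Then $\mathcal Q^L_\gamma(x;\Xi)\ge-\epsilon\|\Xi\|-\eta\|\Xi\|_*$ for all $\Xi$.*

*Proof.* Obtain $N_0$ from $N$ by capping its singular values at $\ell_\gamma$, so that $\|N-N_0\|_2\le\eta$. Put $Y=L+\gamma\Gamma+\gamma N_0$. Since $U^\top N_0=0$ and $N_0V=0$, Lemma 2.2 gives $L\in\mathcal T_\gamma(Y)$. Therefore

$$\mathcal Q^L_\gamma(x;\Xi)=\Phi_Y(L+\Xi)-\Phi_Y(L)-\langle T+N-N_0,\Xi\rangle\ge-\epsilon\|\Xi\|-\eta\|\Xi\|_*.\qquad\square$$

**Lemma 2.4.** *Let $L\ne0$ have smallest nonzero singular value $\sigma$, and let $K\ge1+\gamma\lambda_1p\sigma^{p-2}$. For every $Y$, the matrix $H=Y-L-\gamma\Gamma$ satisfies*

$$\max\{\|HV\|^2,\|U^\top H\|^2\}\le2\gamma K\,\big(\Phi_Y(L)-\min\Phi_Y\big).$$

*Proof.* Let $X=L+AV^\top$. Then $\mathcal F(X)=\lambda_1\operatorname{Tr}[(U\Sigma+A)^\top(U\Sigma+A)]^{p/2}$. The function $B\mapsto\operatorname{Tr}B^{p/2}$ is concave on positive semidefinite matrices. Its tangent inequality at $\Sigma^2$ yields

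$$\mathcal F(X)\le\mathcal F(L)+\langle\Gamma V,A\rangle+\tfrac12\lambda_1p\sigma^{p-2}\|A\|^2 .$$

Hence $\Phi_Y(X)\le\Phi_Y(L)-\gamma^{-1}\langle HV,A\rangle+\frac K{2\gamma}\|A\|^2$. The choice $A=HV/K$ bounds $\|HV\|$. Transposition gives the bound on $\|U^\top H\|$. □

For a subspace $\mathcal U\subseteq\mathbb R^m$, let

$$\omega_Z(\mathcal U)=\min\{\Phi_Z(X):\operatorname{range}X\subseteq\mathcal U\}.$$

This value does not increase when $\mathcal U$ is enlarged.

**Lemma 2.5.** *Let $P$ be the orthogonal projector onto $\mathcal U$, and let $X^+\in\mathcal T_\gamma(PZ)$.*

(i) *$\Phi_Z(X^+)=\omega_Z(\mathcal U)$.*

(ii) *If $\operatorname{range}(ZX^\top)\subseteq\mathcal U$, then $\Phi_Z(X)-\omega_Z(\mathcal U)=\Phi_{PZ}(X)-\min\Phi_{PZ}\ge0$.*

(iii) *$\omega_Z(ZZ^\top\mathcal U)\le\omega_Z(\mathcal U)$.*

*Proof.* With $E=(I-P)Z$, we have

$$\Phi_Z(X)=\Phi_{PZ}(X)+\tfrac1{2\gamma}\|E\|^2-\tfrac1\gamma\langle X,E\rangle .$$

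The last term vanishes if $\operatorname{range}X\subseteq\mathcal U$. This inclusion holds for $X^+$ by Lemma 2.2, which proves (i). The last term also vanishes if $EX^\top=0$, which proves (ii). Finally, the row space of $X^+$ lies in that of $PZ$, namely $Z^\top\mathcal U$. Applying (ii) to $X^+$ and the subspace $ZZ^\top\mathcal U$ gives (iii). □

We will use the Łojasiewicz inequality [23]: if $f$ is real analytic near $a$, then $|f-f(a)|^\theta\le c\|\nabla f\|$ near $a$ for some $c>0$ and $\theta\in(0,1)$. The exponent may always be increased.

**Lemma 2.6.** *Let $\mathcal C$ be a compact set on which the nonzero singular values of $L$ and the nonzero entries of $S$ are bounded away from zero. Then the rank of $L$ and the support of $S$ are locally constant on $\mathcal C$, and $\mathcal M,T,N,g$ are continuous on $\mathcal C$. Moreover, for each $\bar x\in\mathcal C$ there are $c>0$ and $\theta\in(\frac12,1)$ such that*

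$$|\mathcal M(x)-\mathcal M(\bar x)|^\theta\le c\,g(x)\quad\text{for all }x\in\mathcal C\text{ near }\bar x.$$

*Proof.* Local constancy follows from the continuity of singular values and entries. The pairs with the same rank and support as $\bar x=(\bar L,\bar S)$ form an embedded analytic manifold, on which $\mathcal H$ is constant.

On this manifold and near $\bar x$, we have $\mathcal F(L)=\lambda_1\operatorname{Tr}\chi(L^\top L)$. Here $\chi$ is the holomorphic function equal to $z^{p/2}$ near the positive eigenvalues of $\bar L^\top\bar L$ and to $0$ near zero. This expression is analytic in $L$, and its gradient is $2\lambda_1L\chi'(L^\top L)=\Gamma$. The projectors $UU^\top$ and $VV^\top$ are also analytic on the manifold.

Thus the restriction of $\mathcal M$ is analytic, with Riemannian gradient $(-T,\Pi_S\nabla_S\mathcal L)$. The norm of this gradient is $g$ by (2.4). The last claim is the Łojasiewicz inequality in an analytic chart. □

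## 3. Warm-started APGP algorithm and convergence analysis

### 3.1. Scheme of the algorithm for problem (1.1)

The algorithm thresholds a projection of the gradient step. A subscript $k$ on the matrices in (2.2) refers to the iterate $x^k=(L^k,S^k)$.

**Algorithm 1** (warm-started APGP)

**Input:** a point $x^0$ and deterministic step sizes $\gamma_{1,k},\gamma_{2,k}$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Put $Z_k=L^k+\gamma_{1,k}G_k$. Choose a vector $v_k\in\mathbb R^n$ and let $\mathcal V_k=\operatorname{range}[V_k,v_k]$. Choose a subspace $\mathcal U_k$ such that

$$\mathcal U_k\supseteq(Z_kZ_k^\top)^{j_k}Z_k\mathcal V_k\quad\text{for some integer }j_k\ge0.\tag{3.1}$$

**Step 2.** With $P_k$ the orthogonal projector onto $\mathcal U_k$, choose $L^{k+1}\in\mathcal T_{\gamma_{1,k}}(P_kZ_k)$.

**Step 3.** With $\bar S^k=S^k-\gamma_{2,k}\nabla_S\mathcal L(L^{k+1},S^k)$, choose

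$$S^{k+1}\in\arg\min_S\ \tfrac1{2\gamma_{2,k}}\|S-\bar S^k\|^2+\mathcal H(S).$$

Step 3 is unchanged from [1], where its closed form is given. Taking $\mathcal U_k=\mathbb R^m$ recovers the algorithm analyzed there.

Our main interest is the *one-step choice* $\mathcal U_k=Z_k\mathcal V_k$. Let $r=\operatorname{rank}L^k$. One computes an orthonormal basis $Q$ of the range of $Z_k[V_k,v_k]$ and thresholds $Q^\top Z_k$, which has at most $r+1$ rows. This takes at most $2r+2$ products of $Z_k$ or $Z_k^\top$ with a vector. It also supplies the compact SVD of $L^{k+1}$.

### 3.2. Convergence analysis

In this subsection the vectors $v_k$ are arbitrary and may be zero. Put

$$\mu_k=\min\{\gamma_{1,k}^{-1},\gamma_{2,k}^{-1}\}-\varrho .$$

**Assumption 3.1.**

(i) *$\mathcal L$ is real analytic, the maps $\nabla_L\mathcal L(\cdot,S)$ and $\nabla_S\mathcal L(L,\cdot)$ are $\varrho$-Lipschitz, and $\mathcal M$ is coercive.*

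(ii) *$0<\underline\gamma\le\gamma_{i,k}\le\bar\gamma\le1/\varrho$ for $i=1,2$ and all $k$.*

(iii) *$\mu_k>0$ for all $k$, and $W_k:=\sum_{j<k}\mu_j^{-1}=O(k^{1+s})$ for every $s>0$.*

Part (i) always holds for (1.2): on a sublevel set, $\mathcal F$ bounds $L$, and the loss then bounds $S$. Constant step sizes below $1/\varrho$ satisfy (ii) and (iii). So does $\gamma_{i,k}^{-1}=\varrho+1/\log(k+2)$, for which the step sizes tend to $1/\varrho$.

We write

$$K=\kappa\bar\gamma/\underline\gamma,\qquad d_k=\mathcal M(x^k)-\mathcal M(x^{k+1}),\qquad\delta_k=\Phi_{Z_k}(L^k)-\Phi_{Z_k}(L^{k+1}),$$

where $\Phi_{Z_k}$ is formed with $\gamma=\gamma_{1,k}$.

**Lemma 3.2.** *Under Assumption 3.1(i)–(ii), the following hold for all $k\ge0$.*

(i) *$\Phi_{Z_k}(L^{k+1})\le\omega_{Z_k}(Z_k\mathcal V_k)\le\Phi_{Z_k}(X)$ for every $X$ with row space in $\mathcal V_k$. In particular, $\delta_k\ge0$.*

(ii) *$d_k\ge\delta_k+\frac{\mu_k}2\|x^{k+1}-x^k\|^2$.*

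(iii) *There is a matrix $R_{k+1}$ with $\|R_{k+1}\|^2\le4d_k/\underline\gamma$ such that*

$$\mathcal Q^S_{\gamma_{2,k}}(x^{k+1};\Xi)\ge\langle R_{k+1},\Xi\rangle\quad\text{for all }\Xi.\tag{3.2}$$

(iv) *The nonzero singular values of $L^{k+1}$ are at least $b_{\gamma_{1,k}}$. The iterates $x^1,x^2,\dots$ lie in a set $\mathcal C$ as in Lemma 2.6.*

*Proof.* Part (i) follows from (3.1) and Lemma 2.5. The Lipschitz continuity of $\nabla_L\mathcal L(\cdot,S^k)$ gives

$$\mathcal M(x^k)-\mathcal M(L^{k+1},S^k)\ge\delta_k+\tfrac{\mu_k}2\|L^{k+1}-L^k\|^2.\tag{3.3}$$

Let $\gamma=\gamma_{2,k}$ and $\phi=\frac1{2\gamma}\|\cdot\|^2-\mathcal L(L^{k+1},\cdot)$. The function $\phi-\frac{\mu_k}2\|\cdot\|^2$ is convex, and $\nabla\phi$ is $(2/\gamma)$-Lipschitz. Step 3 says that $S^{k+1}$ minimizes

$$S\mapsto\mathcal H(S)+\tfrac1{2\gamma}\|S\|^2-\langle\nabla\phi(S^k),S\rangle.\tag{3.4}$$

Put $R_{k+1}=\nabla\phi(S^k)-\nabla\phi(S^{k+1})$. Comparing $S^{k+1}$ with $S^{k+1}+\Xi$ in (3.4) gives (3.2). Comparing it with $S^k$ gives

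$$\begin{aligned}
\mathcal M(L^{k+1},S^k)-\mathcal M(x^{k+1})&\ge\phi(S^{k+1})-\phi(S^k)-\langle\nabla\phi(S^k),S^{k+1}-S^k\rangle\\
&\ge\max\Big\{\tfrac{\mu_k}2\|S^{k+1}-S^k\|^2,\ \tfrac\gamma4\|R_{k+1}\|^2\Big\}.
\end{aligned}$$

The second bound in the maximum is the standard inequality for convex functions with Lipschitz gradient [24, Theorem 2.1.5]. Together with (3.3), this proves (ii) and (iii).

The first claim of (iv) follows from Lemma 2.2. A nonzero entry of $S^{k+1}$ equals the corresponding entry of $\bar S^k$, since otherwise a small change would lower the objective in Step 3. Setting this entry to zero lowers $\mathcal H$ by at least $\lambda_2$. Its square is therefore at least $2\underline\gamma\lambda_2$. By (ii) and coercivity the iterates are bounded, so we may take $\mathcal C$ to be the closure of $\{x^k:k\ge1\}$. □

The matrix $L^{k+1}$ need not be close to the exact proximal point. The next lemma shows that the decrease it achieves nevertheless controls the whole residual $T_k$.

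**Lemma 3.3.** *Let Assumption 3.1(i)–(ii) hold. For $k\ge1$, put $\gamma=\gamma_{1,k}$ and $\xi=(2K\delta_k/\gamma)^{1/2}$.*

(i) *$\|T_k\|\le(2+\gamma\|G_k\|_2/b_{\underline\gamma})\,\xi$.*

(ii) *If $\|N_k\|_2\le2\ell_\gamma$ and $5K\xi\le\ell_\gamma$, then $\|T_k\|\le5K\xi$.*

*Proof.* We omit the index $k$. If $L=0$, then $T=0$. Otherwise let $\sigma\ge b_{\underline\gamma}$ be the smallest nonzero singular value of $L$. The definitions give

$$1+\gamma\lambda_1p\sigma^{p-2}\le1+\frac{p}{2(1-p)}\frac{\gamma}{\underline\gamma}\le K,\qquad\gamma\ell_\gamma=\kappa b_\gamma\le K\sigma.\tag{3.5}$$

Let $P$ be the orthogonal projector onto $\operatorname{range}(ZV)$, and put $Y=PZ$ and $E=Z-Y$. Then $EV=0$. Since $\operatorname{range}(ZV)\subseteq Z\mathcal V$, Lemmas 3.2(i) and 2.5(ii) give

$$\delta\ge\Phi_Z(L)-\omega_Z(\operatorname{range}(ZV))=\Phi_Y(L)-\min\Phi_Y .$$

We have $Y-L-\gamma\Gamma=\gamma(T+N)-E$. Lemma 2.4 therefore yields

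$$\|TV\|\le\xi,\qquad\|U^\top T-\gamma^{-1}U^\top E\|\le\xi .$$

Put $B=U^\top T(I-VV^\top)$. By (2.2), $T=TVV^\top+UB$. Hence

$$\|T\|\le\xi+\|B\|,\qquad\|B\|\le\xi+\gamma^{-1}\|U^\top E\|.\tag{3.6}$$

It remains to estimate $U^\top E$. Let $J=(I-P)U$ and $\Sigma'=\Sigma+\gamma\lambda_1p\Sigma^{p-1}$. Multiplying $ZV=U\Sigma'+\gamma TV$ by $I-P$ gives $J\Sigma'=-\gamma(I-P)TV$. Thus

$$\|J\|\le\gamma\xi/\sigma.\tag{3.7}$$

Since $E=(I-P)Z(I-VV^\top)$ and $J^\top U=J^\top J$, we also have

$$\gamma^{-1}U^\top E=J^\top G(I-VV^\top)=J^\top(UB+N)=J^\top JB+J^\top N.\tag{3.8}$$

The first equality in (3.8), together with (3.6) and (3.7), proves (i).

Under the hypotheses of (ii), (3.5) and (3.7) give $\|J\|\le\frac15$ and $\|J\|\,\|N\|_2\le2K\xi$. The last expression in (3.8) then gives $\|B\|\le\xi+\frac1{25}\|B\|+2K\xi$. Since $K\ge1$, we obtain $\|B\|\le4K\xi$ and $\|T\|\le5K\xi$. □

We can now extend the main theorem of [1] to every subspace satisfying (3.1).

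**Theorem 3.4.** *Let Assumption 3.1 hold, and let $\{x^k\}$ be generated by Algorithm 1 with any choices in Steps 1–3. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a critical point $x^*=(L^*,S^*)$ of problem (1.1). For all large $k$, $L^k$ has the rank of $L^*$ and $S^k$ has the support of $S^*$.*

*Proof.* By Lemma 3.2, the values $\mathcal M(x^k)$ decrease to a finite limit $\mathcal M^*$. Put $e_k=\mathcal M(x^k)-\mathcal M^*$.

Testing (3.2) with small matrices $\pm\Xi$ supported on the support of the iterate gives $\Pi_{S^k}\nabla_S\mathcal L(x^k)=\Pi_{S^k}R_k$ for $k\ge1$. The matrices $G_k$ are bounded. Hence (2.4) and Lemmas 3.2 and 3.3(i) give a constant $c_1$ with

$$g(x^k)^2\le c_1(d_{k-1}+d_k)=c_1(e_{k-1}-e_{k+1}),\qquad k\ge1.\tag{3.9}$$

The accumulation points form a compact subset of $\mathcal C$, on which $\mathcal M=\mathcal M^*$ by continuity. Cover this subset by finitely many neighborhoods from Lemma 2.6 and take the largest exponent. We obtain $\theta\in(\frac12,1)$ and $c>0$ such that

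$$e_k^\theta\le c\,g(x^k)\quad\text{for all large }k\text{ with }e_k>0.\tag{3.10}$$

If some $e_k$ is zero, the sequence is constant from that index on by Lemma 3.2(ii), and its length is finite. Suppose instead that all $e_k$ are positive. By (3.9), (3.10) and monotonicity,

$$e_{k+1}^{2\theta}\le c_2(e_{k-1}-e_{k+1})\quad\text{for all large }k.\tag{3.11}$$

Let $\beta=2\theta-1\in(0,1)$. If $e_{k+1}\ge e_{k-1}/2$, then

$$e_{k+1}^{-\beta}-e_{k-1}^{-\beta}\ge\beta e_{k-1}^{-2\theta}(e_{k-1}-e_{k+1})\ge\frac{\beta}{4c_2}.$$

Otherwise the left side is at least $(2^\beta-1)e_0^{-\beta}$. Summing these bounds shows that $e_k=O(k^{-1/\beta})$.

Lemma 3.2(ii) and the Cauchy–Schwarz inequality give

$$\sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|\le\sum_{j=k}^{2k-1}\Big(\frac{2d_j}{\mu_j}\Big)^{1/2}\le(2W_{2k}e_k)^{1/2}.$$

Let $\varsigma=\frac12(\frac1\beta-1)=\frac{1-\theta}{2\theta-1}>0$. For each $s\in(0,\varsigma)$, the right side is $O(k^{s-\varsigma})$. Adding the estimates for $k,2k,4k,\dots$, we find

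$$\sum_{j\ge k}\|x^{j+1}-x^j\|=O(k^{s-\varsigma}).\tag{3.12}$$

In both cases the sequence has finite length and converges to some $x^*\in\mathcal C$. By (3.9) and the continuity of $g$ on $\mathcal C$, we have $g(x^*)=0$. The statement on rank and support follows from Lemma 2.6. □

**Theorem 3.5** (Convergence rate). *In the setting of Theorem 3.4, let $\theta\in[0,1)$ be any exponent for which (3.10) holds. Such an exponent exists, and every KŁ exponent of $\mathcal M$ at $x^*$ qualifies.*

(i) *For $\theta=0$, the sequence is eventually constant.*

(ii) *For $0<\theta\le\frac12$, we have $\|x^k-x^*\|=O(\tau^k)$ with some $\tau\in(0,1)$.*

(iii) *For $\frac12<\theta<1$, we have $\|x^k-x^*\|=O\big(k^{s-\frac{1-\theta}{2\theta-1}}\big)$ for every $s>0$. If $W_k=O(k)$, as holds for constant step sizes, one may take $s=0$.*

*Proof.* Since $g(x^k)\to0$, inequality (3.10) with $\theta=0$ forces $e_k=0$ for large $k$. This proves (i).

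In case (ii), (3.11) holds with exponent $1$ on the left, so $e_{k+1}\le\frac{c_2}{1+c_2}e_{k-1}$. Moreover, $\|x^{k+1}-x^k\|^2\le2W_{k+1}e_k$, and $W_k$ grows polynomially. The step lengths therefore decay geometrically.

Part (iii) is (3.12), whose proof allows $s=0$ when $W_k=O(k)$. □

### 3.3. Partial-SVD strategy and optimality of the limit

The one-step choice with $v_k=0$ cannot increase the rank. We now select $v_k$ so that missing singular directions are found.

**Random probe.** At iteration $k$, draw a standard Gaussian vector $w\in\mathbb R^n$ and an integer $q\ge1$ with

$$\mathbb P(q\ge j)=j^{-3/2},\qquad j=1,2,\dots,$$

independently of each other and of the past. Let $v_k$ maximize $\|N_kv\|$ over the unit vectors $v$ in

$$\operatorname{span}\{(N_k^\top N_k)^iw:\ 0\le i<q\}.$$

All other choices in the algorithm are assumed measurable.

Lanczos bidiagonalization computes $v_k$ with at most $2q-1$ products by $N_k$ or $N_k^\top$. Each requires one product by $Z_k$ or $Z_k^\top$, because

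$$\gamma_{1,k}N_k=(I-U_kU_k^\top)Z_k(I-V_kV_k^\top).$$

Since $\mathbb Eq=\sum_jj^{-3/2}<3$, the one-step choice uses fewer than $2\operatorname{rank}L^k+7$ such products on average at iteration $k$.

Put $\Lambda_n=\log_2(16\sqrt n)$.

**Lemma 3.6.** *Let $v$ be the random probe of a fixed matrix $N$. If $\zeta>0$, $0<\alpha\le1$ and $\|N\|_2\ge(1+\alpha)\zeta$, then*

$$\mathbb P(\|Nv\|>\zeta)\ge\tfrac12\alpha^{3/4}\Lambda_n^{-3/2}.$$

*Proof.* Let $A=\Lambda_n/\sqrt\alpha\ge4$ and $j=\lfloor A\rfloor$. Then $2j-1\ge A$ and $\mathbb P(q\ge j)\ge A^{-3/2}$.

Let $\mathsf T_d$ and $\mathsf U_d$ be the Chebyshev polynomials of the first and second kind. They satisfy $(y^2-1)\mathsf U_{d-1}(y)^2=\mathsf T_d(y)^2-1$. Define the polynomial $\pi$ of degree $j-1$ by $\pi(y^2)=\mathsf U_{2j-2}(y)$. When $q\ge j$, the vector $z=\pi(N^\top N/\zeta^2)w$ lies in the Krylov space.

Let $y_1\ge\dots\ge y_n\ge0$ be the square roots of the eigenvalues of $N^\top N/\zeta^2$, and let $w_i$ be the coordinates of $w$ in a corresponding orthonormal eigenbasis. Then

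$$\frac{\|Nz\|^2}{\zeta^2}-\|z\|^2=\sum_i\big(\mathsf T_{2j-1}(y_i)^2-1\big)w_i^2\ge\mathsf T_{2j-1}(y_1)^2w_1^2-\|w\|^2.\tag{3.13}$$

Since $y_1\ge1+\alpha$ and $1+\sqrt\alpha\ge2^{\sqrt\alpha}$,

$$\mathsf T_{2j-1}(y_1)\ge\tfrac12(1+\sqrt\alpha)^{2j-1}\ge\tfrac12\,2^{\Lambda_n}=8\sqrt n .$$

Also $\mathbb P(|w_1|\le\frac14)\le\frac14$, and $\mathbb P(\|w\|^2\ge4n)\le\frac14$ by Markov's inequality. Thus (3.13) is positive with probability at least $\frac12$. Independence of $q$ and $w$ finishes the proof. □

The following bound does not need Assumption 3.1(iii), so it also covers step sizes equal to $1/\varrho$.

**Theorem 3.7** (Complexity). *Let Assumption 3.1(i)–(ii) hold, and use the random probe. Put $\Delta=\mathcal M(x^0)-\inf\mathcal M$ and $\ell=\ell_{\bar\gamma}$, and let $0<\epsilon,\eta\le\ell$. Let $\mathcal N$ be the number of indices $k\ge1$ for which $x^k$ is not $(\min\{\gamma_{1,k-1},\gamma_{1,k}\},\gamma_{2,k-1})$-stationary with tolerance $(\epsilon,\eta)$. Then*

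$$\mathbb E\,\mathcal N\le\frac{\Delta}{\underline\gamma}\left(\frac{54K^3}{\epsilon^2}+\frac{10\kappa\,\Lambda_n^{3/2}}{\ell^{1/4}\eta^{7/4}}\right).\tag{3.14}$$

*Proof.* Fix $k$ and write $\gamma=\gamma_{1,k}$. Let $\mathcal E_k$ be the event $\|N_k\|_2>\ell_\gamma+\eta$, which is determined before the $k$th probe is drawn. On this event, Lemma 3.6 applies with $\zeta=\ell_\gamma+\eta/2$ and $\alpha=\eta/(3\ell_\gamma)$, because $\eta\le\ell_\gamma$ implies $\alpha\zeta\le\eta/2$.

Suppose that $\|N_kv_k\|>\zeta$. Let $v$ be the normalization of $(I-V_kV_k^\top)v_k$, and put $u=N_kv/\|N_kv\|$. Then $v\in\mathcal V_k$ and $u^\top N_kv\ge\|N_kv_k\|$. Lemma 3.2(i), applied to $X=L^k+b_\gamma uv^\top$, and (2.3) give $d_k\ge\delta_k\ge b_\gamma\eta/2$.

On $\mathcal E_k$, the conditional expectation of $d_k$ given the past is therefore at least

$$\frac{b_\gamma\eta}{4}\Big(\frac{\eta}{3\ell_\gamma}\Big)^{3/4}\Lambda_n^{-3/2}\ge\frac{\underline\gamma\,\ell^{1/4}\eta^{7/4}}{10\kappa\Lambda_n^{3/2}}.$$

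Here we used $b_\gamma=\gamma\ell_\gamma/\kappa$ and $4\cdot3^{3/4}<10$. Since $d_k\ge0$ and $\sum_kd_k\le\Delta$, it follows that

$$\sum_k\mathbb P(\mathcal E_k)\le\frac{10\kappa\Lambda_n^{3/2}\Delta}{\underline\gamma\,\ell^{1/4}\eta^{7/4}}.\tag{3.15}$$

Now let $k\ge1$ be an index at which $\mathcal E_k$ does not occur and

$$d_k\le\frac{\underline\gamma\epsilon^2}{50K^3},\qquad d_{k-1}\le\frac{\underline\gamma\epsilon^2}4.\tag{3.16}$$

Then $\|N_k\|_2\le2\ell_\gamma$ and $5K\xi\le\epsilon\le\ell_\gamma$, so Lemma 3.3(ii) gives $\|T_k\|\le\epsilon$. Put $\hat\gamma=\min\{\gamma_{1,k-1},\gamma_{1,k}\}$. The nonzero singular values of $L^k$ are at least $b_{\hat\gamma}$, and $\|N_k\|_2\le\ell_{\hat\gamma}+\eta$. Lemma 2.3 now gives the first inequality of Definition 2.1. Lemma 3.2(iii) gives $\|R_k\|\le\epsilon$, and hence the second.

Finally, (3.16) fails for at most $(50K^3+4)\Delta/(\underline\gamma\epsilon^2)$ indices. Adding (3.15) proves (3.14). □

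For $\eta=\epsilon\to0$, the second term of (3.14) has lower order than the first. The same is true for $\eta=\epsilon/\sqrt n$, which gives tolerance $(2\epsilon,0)$ because $\|\cdot\|_*\le\sqrt n\,\|\cdot\|$.

**Theorem 3.8.** *Let Assumption 3.1 hold, use the random probe, and put $\gamma_i^*=\limsup_k\gamma_{i,k}$. Then the limit $x^*$ is almost surely $(\gamma_1^*,\gamma_2^*)$-stationary.*

*Proof.* Apply (3.15) and the Borel–Cantelli lemma for $\eta=\ell/j$, $j=1,2,\dots$. Almost surely,

$$\limsup_k\big(\|N_k\|_2-\ell_{\gamma_{1,k}}\big)\le0 .$$

Take a subsequence along which $\gamma_{1,k}\to\gamma_1^*$. By continuity on $\mathcal C$, the matrix $N$ at $x^*$ has spectral norm at most $\ell_{\gamma_1^*}$. By Lemma 3.2(iv), the nonzero singular values of $L^*$ are at least $b_{\gamma_1^*}$. Also $T=0$ at $x^*$ by Theorem 3.4. Lemma 2.3 gives $\mathcal Q^L_{\gamma_1^*}(x^*;\cdot)\ge0$.

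For the second block, fix $X$ and put $\Xi=X-S^{k+1}$ in (3.2). We have $R_{k+1}\to0$, and $\mathcal H(S^{k+1})=\mathcal H(S^*)$ for large $k$. Passing to the limit along a subsequence with $\gamma_{2,k}\to\gamma_2^*$ gives $\mathcal Q^S_{\gamma_2^*}(x^*;X-S^*)\ge0$. □

For the model of [1], these results combine as follows.

**Corollary 3.9.** *Consider (1.1) with the loss (1.2). Fix $\mu>0$ and put $\gamma_{1,k}=\gamma_{2,k}=1/(\varrho+\mu_k)$, where $\mu_k=\mu/k$ if $k$ is a power of two and $\mu_k=\mu$ otherwise. Run Algorithm 1 with the one-step choice and the random probe. For every $D$ and every initial point, the whole sequence converges, at the rates of Theorem 3.5 with $s=0$. Almost surely, its limit is a blockwise global minimizer in the sense of (2.1).*

*Proof.* Here $W_k\le3k/\mu$ and $\gamma_1^*=\gamma_2^*=1/\varrho$. Apply Theorems 3.4, 3.5 and 3.8. □

## 4. Examples

All examples use the loss (1.2) and constant step sizes $\gamma_1,\gamma_2\le1/\varrho$.

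### 4.1. Other partial-SVD strategies

The following observation lets us isolate the low-rank update. Suppose that

$$x^0=(0,0),\qquad\lambda_2>2\varrho\|D\|^2.\tag{4.1}$$

Then $S^k=0$ and $\|L^k\|\le\|D\|$ for all $k$, whatever projectors are used in Step 2. Indeed, if this holds at $k$, then $Z_k$ is a convex combination of $L^k$ and $D$, so $\|L^{k+1}\|\le\|Z_k\|\le\|D\|$. Hence $\|\bar S^k\|^2\le4\gamma_2^2\varrho^2\|D\|^2<2\gamma_2\lambda_2$, which forces $S^{k+1}=0$.

Column sampling approximates $Z_k$ by its projection onto a subspace of the span of some of its columns. With this approximation in place of (3.1), the conclusion of [1, Theorem 3.4] can fail even when all but one of the columns are sampled.

**Proposition 4.1.** *Let $m\ge n>c\ge1$, assume (4.1), and let $\varrho\,\sigma_n(D)>\ell_{\gamma_1}$. At each iteration, sample $c$ columns of $Z_k$ uniformly and independently of the past. Let $\mathcal U_k$ be a subspace of their span that is nonzero whenever this span is nonzero. Then, almost surely, the iterates of Steps 2 and 3 do not converge to a critical point.*

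*Proof.* Almost surely, each column is omitted infinitely often. Fix such an outcome, and suppose that $x^k$ converges to a critical point $(L^*,0)$. Form (2.2) at this point. By (2.4), $T=0$, so

$$D=L^*+\varrho^{-1}(\Gamma+N),\qquad Z^*:=\lim Z_k=L^*+\gamma_1(\Gamma+N).$$

Both matrices have rank equal to $\operatorname{rank}L^*+\operatorname{rank}N$. Hence $Z^*$ has full column rank. Moreover, $Z^*V=U\Sigma'$ with $\Sigma'=\Sigma+\gamma_1\lambda_1p\Sigma^{p-1}$. Continuity of the pseudoinverse at $Z^*$ gives

$$Z_k^\dagger L^{k+1}\to V(\Sigma')^{-1}\Sigma V^\top .$$

If $k$ is large and column $j$ is omitted, the $j$th row of the left side is zero. The limit is thus a positive semidefinite matrix with zero diagonal, and so $L^*=0$.

It follows that $Z^*=\gamma_1\varrho D$. For large $k$, $\mathcal U_k$ is a nonzero subspace of $\operatorname{range}Z_k$, and therefore $\|P_kZ_k\|_2\ge\sigma_n(Z_k)>\gamma_1\ell_{\gamma_1}$. Lemma 2.2 gives $\|L^{k+1}\|\ge b_{\gamma_1}$, which contradicts $L^*=0$. □

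**Example 4.2** (A fixed Lanczos depth is exponentially slow). Use the one-step choice with a fixed depth $q$. Let $m=n=1+(q+1)\nu$ and $\ell=\ell_{\gamma_1}$, and assume (4.1). Let $\varrho D$ be diagonal with first entry $2\ell$. Let its other entries take $q+1$ fixed distinct values in $(0,\ell)$, each $\nu$ times.

At the origin, $Z=\gamma_1\varrho D$ and $\mathcal U_k$ is spanned by $u=Zv_k/\|Zv_k\|$. The iterate can leave the origin only if $z=Z^\top u$ satisfies $\|z\|\ge\gamma_1\ell$. In that case $\|Zz\|\ge\|z\|^2\ge\gamma_1\ell\|z\|$.

Now $z=\pi(Z^\top Z)w$ for a nonzero polynomial $\pi$ of degree at most $q$. By Lagrange interpolation, the value of $\pi^2$ at the top eigenvalue is at most a constant times the sum of its values at the other $q+1$ eigenvalues. Expanding $\|Zz\|^2\ge(\gamma_1\ell)^2\|z\|^2$ therefore gives

$$w_1^2\ge c_0\min_j\|w_{(j)}\|^2,$$

where the $w_{(j)}$ are the $q+1$ blocks of $\nu$ coordinates and $c_0>0$ is independent of $\nu$. Gaussian tail bounds show that this event has probability $e^{-\Omega(n)}$.

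The expected time spent at the origin is thus exponential in $n$, although $\Delta=O(n)$. By (2.3), the origin is not $(\gamma_1,\gamma_2)$-stationary with tolerance $(\ell/3,\ell/3)$. No polynomial analogue of (3.14) holds for a fixed depth.

### 4.2. Step sizes and the complexity bound

**Example 4.3** (Constant step sizes). Let $\gamma_1<1/\varrho$, assume (4.1), and let $\ell_{1/\varrho}<\varrho\|D\|_2<\ell_{\gamma_1}$. APGP with exact SVDs stays at the origin. By (2.3), the origin is not a blockwise global minimizer. Thus the conclusion of Corollary 3.9 fails for the algorithm of [1].

On the other hand, Assumption 3.1(iii) cannot simply be dropped. Take $m=n=1$, $\gamma_2=1/\varrho$ and $D^2=2(\lambda_2+\lambda_3)/\varrho$. Start at the origin, with $\lambda_1$ so large that $L^k$ stays zero. Both $0$ and $D$ solve Step 3 at every iteration, so $S^k$ may alternate between them.

**Example 4.4** (The term $\epsilon^{-2}$ is needed with exact SVDs). Take $m=n=1$, $D=0$, $\gamma_1=\gamma_2=\gamma=1/\varrho$ and $\lambda_2=\lambda_3=\frac12$. For large $a$, let $\lambda_1=a^{-p}$ and $x^0=(a,-a)$, so that $\Delta=2$.

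Suppose that $S^k=-L^k$ and $L^k\in[a/2,a]$. Then $Z_k=L^k$, and Lemma 2.2 gives

$$L^k-L^{k+1}=\gamma\lambda_1p(L^{k+1})^{p-1}\le\gamma\ell_\gamma .$$

The right side tends to zero as $a\to\infty$. For large $a$ we therefore have $L^{k+1}\ge a/4$, which gives $S^{k+1}=-L^{k+1}$ and $L^k-L^{k+1}\le4\gamma p/a$.

Hence $L^k\in[a/2,a]$ and $|T_k|\ge p/a$ for all $k\le a^2/(8\gamma p)$. Stationarity with tolerance $(\epsilon,\epsilon)$ requires $|T_k|\le2\epsilon$. For $\epsilon=p/(3a)$, it follows that

$$\mathcal N\ge\Big\lfloor\frac{p}{72\gamma\epsilon^2}\Big\rfloor .$$

Among bounds that are uniform in the regularization parameters, the first term of (3.14) therefore has the optimal order $\Delta/(\gamma\epsilon^2)$.

## 5. Conclusion

One warm-started power step per iteration is enough for APGP to converge as a whole sequence, for all data and with the rate exponents known for exact SVDs. A Lanczos probe of bounded expected cost, together with step sizes whose upper limit is $1/\varrho$, makes the limit almost surely a blockwise global minimizer of the model in [1]. The probe adds only a lower-order term to the complexity bound. These results concern optimality in each block. They do not assert joint minimality or recovery of a planted decomposition.
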